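# The memory of asymptotically optimal one-pass tests for random number generators

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider statistical tests for random number generators (RNG) that read the generated bits once. Ryabko showed that some tests are asymptotically optimal for all stationary ergodic sources at the same time: the p-value $\pi$ satisfies $-\frac1n\log\pi(x_1\ldots x_n)\to1-h$, where $h$ is the entropy of the source. We find how much memory this property requires when the test is a deterministic automaton with a free clock.

A one-pass test with $m(n)$ bits of memory can have this property if and only if $m(n)\ge\log n-O(\sqrt{\log n})$. Below the threshold the whole exponent is lost: for every test there is a stationary ergodic source of entropy zero on which $-\frac1n\log\pi$ tends to 0 along a subsequence. The proof also shows that a randomized counter with a free clock and free random bits, which never underestimates and has expected error at most $\delta N$ on $N$ input bits, has optimal size $N2^{-\Theta(\sqrt{\log N})}$ states for fixed $\delta\in(0,1)$.

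## 1 Introduction

An RNG is supposed to produce independent uniform bits, and this is checked by statistical tests. Small defects are visible only in long sequences, so the resources of the tester limit what can be detected. Ryabko [1] studied the limit on time and proposed to compare tests by the value $-\frac1n\log\pi$, where $\pi$ is the p-value on $n$ bits. The basis of his method is Theorem 1 of [1] (see also [2]). For a stationary ergodic source of entropy $h$, this value tends to $1-h$ for the Neyman–Pearson test, and a test built from a universal code has the same limit without knowing the source.

It is also pointed out in [1] that a working generator has to be tested continually. It is then natural to read the output once, without storing it, and to ask how far the theorem can be strengthened in terms of memory. The code is not an obstacle, because it can be applied to very short blocks. However, the lengths of the codewords must be added up, and the sum occupies about $\log n$ bits. One might hope to replace it by a much smaller approximate counter, or to use a different kind of test.

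We determine how much can be saved by deterministic one-pass tests whose transitions may depend on time. For every constant $C$, one can save $C\sqrt{\log n}$ bits and keep the limit $1-h$ for all stationary ergodic sources. If the saving is not $O(\sqrt{\log n})$, then for every test there is a source with $h=0$ on which the exponent falls from 1 to 0 along a subsequence. The theorem is stated in Section 2, the two underlying lemmas are described in Section 3, and the proofs are given in the appendices.

To our knowledge, this question has not been answered before. Tests based on universal codes are studied in [2, 3]. Testing with time-varying finite memory goes back to Cover [4], who showed that four states suffice to distinguish two coins consistently; the survey [5] describes later work on independent samples. The closest lower bounds concern deterministic approximate counting on worst-case inputs. Ajtai et al. [6] proved that $N^{\Omega(1)}$ states are needed for a constant multiplicative error, and Wang [7] proved that $\Omega(N)$ states are needed even for the additive error $N/3$. Those arguments follow the worst input for a given automaton. A stationary source has less freedom, and our upper bound shows that the linear bound is false for it.

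Several ideas come from earlier work. States are labelled by extremal counts in [6, 7]. The recursion (4) resembles the control processes of [8], and the energy identity used with it is the one behind the scattering transform [9]. Finding a point of regularity of a monotone function by tilting a measure scale by scale is in the spirit of Bourgain [10]. Building an ergodic counterexample by successive sparse changes is a standard method; compare [11].

## 2 One-pass tests and their p-values

### 2.1 Notation

Logarithms are binary. The hypothesis $H_0$ is that $x=x_1\ldots x_n$ has the uniform distribution $\mu$ on $\{0,1\}^n$. The p-value of a statistic $\tau$ is
$$\pi_\tau(x)=\mu\{y:\tau(y)\ge\tau(x)\}.$$
The inequality is strict in [1]. Here ties must be counted, since otherwise a constant statistic would have p-value 0.

A statistic on $\{0,1\}^n$ is *one-pass with memory $m$* if it is a function of $q_n$, where $q_0$ is fixed,
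$$q_t=F_t(q_{t-1},x_t),\qquad t=1,\ldots,n,$$
and each $q_t$ takes at most $2^m$ values. The maps $F_t$ are arbitrary, so the clock and the computation are free. A *one-pass test with memory $m(n)$* is a sequence of such statistics, one for each $n$. It is *horizon-free* if the maps $F_t$ do not depend on $n$.

We call a test *optimal* if, for every stationary ergodic source $\nu$ with entropy $h(\nu)$,
$$\lim_{n\to\infty}-\frac1n\log\pi_\tau(x_1\ldots x_n)=1-h(\nu)\quad\text{with probability 1.}$$

### 2.2 The p-value and the memory

**Theorem 1.**

*i) For every $C>0$ there is an optimal horizon-free one-pass test whose memory is at most $\log n-C\sqrt{\log n}$ for all large $n$.*

*ii) Suppose that*
$$\limsup_{n\to\infty}\frac{\log n-m(n)}{\sqrt{\log n}}=\infty. \tag{1}$$
*Then for every one-pass test with memory $m(n)$ there are a stationary ergodic source $\nu$ with $h(\nu)=0$ and lengths $n_1<n_2<\ldots$ such that, with probability 1,*
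$$\lim_{k\to\infty}-\frac1{n_k}\log\pi_\tau(x_1\ldots x_{n_k})=0.$$

For example, $n2^{-100\sqrt{\log n}}$ states suffice, whereas $n2^{-\sqrt{\log n}\,\log\log n}$ states do not.

*Comment.* Part ii) covers every deterministic battery or time-adaptive scheme that reads the sequence once with memory satisfying (1). Indeed, let $\tau$ be the indicator of rejection. If the significance level is at most $2^{-cn}$ for some $c>0$, then the scheme almost surely accepts some source of entropy zero at all large lengths $n_k$.

## 3 Counters that never underestimate

### 3.1 Two lemmas

An upper bound on the total code length gives a valid p-value. So a test may round its counter upwards, at each step, to a small set of permitted values. The first lemma provides such sets. For $f=(f_0,\ldots,f_{N-1})\in[0,1]^N$, let $\bar f$ and $\operatorname{Var}f$ be the mean and the variance of its entries.

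**Lemma 1.** *For $N=2^K$ there is a continuous map $c:[0,1]^N\to\mathbb R^{N-1}$ with $\|c(f)\|^2=\operatorname{Var}f$ such that the following holds. For every integer $d\ge1$ there is a constant $A_d$ such that, for every $C>0$ and all large $K$, there are a random vector $\Gamma\in[0,1]^{N-1}$ and random sets $G_1,\ldots,G_N\subset\mathbb R$, with finitely many joint realizations, for which:*

*a) $|G_t|\le2^{K-C\sqrt K}$ for all $t$, and $\|E\Gamma\|^2\le e^{A_dC^2}-1$;*

*b) for every realization and every $f$ there are $u_0=0$ and $u_t\in G_t$ with*
$$u_{t+1}-u_t\ge f_t\quad(0\le t<N),\qquad u_N/N\le\bar f+\langle c(f),\Gamma\rangle+2/d,$$
*and the scalar product here is nonnegative.*

The path $u_t$ need not be known in advance. The *greedy counter* starts at 0 and moves from $u$ to the least element of $G_{t+1}$ that is at least $u+f_t$. By induction, it is always defined and never exceeds the path in b).

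Conversely, every one-pass test contains a counter of this kind, namely the logarithm of the number of words that lead to the current state. The second lemma gives a sparse input on which a counter with fewer values runs at almost full speed.

**Lemma 2.** *For $\delta,\varepsilon\in(0,1)$ there are $D,c'>0$ such that, for all large $K$, there is a random set $S\subset\mathbb Z$ with the following properties.*

*a) Its law is invariant under the shift by $2^K$, and $P(t\in S)\le\varepsilon$ for every $t$.*

*b) Let $M\ge2$. Suppose that for $0\le t\le M2^K$ the variable $U(t)$ is a function of $S\cap(-\infty,t)$ with at most $2^{K-D\sqrt K}$ values, and that $U(t+1)-U(t)\ge1_S(t)$. Then, with probability at least $1-Me^{-c'\sqrt K}$,*
$$U(M2^K)-U(0)\ge(1-\delta)(M-1)2^K.$$

### 3.2 Approximate counting

By a *randomized counter with $w$ states* we mean a probability distribution on one-pass statistics with memory $\log w$.

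**Corollary.** *Fix $\delta\in(0,1)$. Consider randomized counters on $N=2^K$ bits whose output is never less than the number of ones and, on every input, exceeds it by at most $\delta N$ in expectation. The least possible number of states is $N2^{-\Theta(\sqrt{\log N})}$.*

Indeed, the greedy counter of Lemma 1 has expected excess at most $N(\sqrt{e^{A_dC^2}-1}+2/d)$. This is at most $\delta N$ if $d$ is large and then $C$ is small.

For the lower bound, fix a statistic in the support and give it the input $1_S$. Let $U(t)$ be the largest number of ones in a word leading to $q_t$, so the output is at least $U(N)$. Apply Lemma 2 with both parameters equal to $(1-\delta)/4$, with $K-\lceil\log K\rceil$ in place of $K$, and with $M=2^{\lceil\log K\rceil}$. If the number of states is within the bound of that lemma, the expected excess is at least $((1+\delta)/2-o(1))N>\delta N$. Averaging over the statistic gives a contradiction.

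## 4 Conclusion

For deterministic one-pass tests with a free clock, the universal exponent $1-h$ of [1] is attainable exactly when the memory is at least $\log n-O(\sqrt{\log n})$. The test in Appendix 1 serves to show that the lower bound is sharp, and we make no claim about its running time. The source in the lower bound depends on the test and is not Markov. Smaller classes of sources, and tests with several passes, are not treated here.

## 5 Appendix 1. An optimal test with small memory

Here we derive part i) of Theorem 1 from Lemma 1.

**The code.** Enumerate as $\rho_1,\rho_2,\ldots$ the Markov measures of finite order with uniform initial distribution and positive rational transition probabilities. Put $\rho=\mu/2+\sum_i2^{-i-1}\rho_i$. The *cost* of a word $v$ of length $\lambda$ is $f(v)=-\log\rho(v)/(2\lambda)\in[0,1]$.

Stage $k$ consists of the bits with numbers in $(2^k,2^{k+1}]$. Finitely many initial stages are ignored. Let $K=\lfloor k/10\rfloor$ and $N=2^K$, and let $\lambda$ be the power of two in $(k^{1/4}/2,k^{1/4}]$. Divide the stage into $M=2^k/(N\lambda)$ *epochs*, each consisting of $N$ blocks of $\lambda$ bits.

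**The permitted values.** Put $C_1=4C+4$. Choose $d_k\le k$ tending to infinity so slowly that Lemma 1, with the constant $C_1$, applies at stage $k$ to all $d\le d_k$. For each such $d$ we fix $M$ realizations from the lemma, one per epoch, such that the vectors $\omega_i=\Gamma_i-E\Gamma$ satisfy
$$\sup_{|z|=1}\Big\|\sum_{i=1}^M\omega_iz^i\Big\|^2\le\sum_s\Big|\sum_i\langle\omega_i,\omega_{i+s}\rangle\Big|\le2NM^{3/2}. \tag{2}$$
Such realizations exist. If they are drawn independently, then for $s\ne0$ the terms of the inner sum are centred, uncorrelated and bounded by $N$. Hence the middle expression has expectation at most $MN+(2M-2)N\sqrt M$.

**The test.** In each epoch run the greedy counter on the costs of the blocks, using the union over $d\le d_k$ of the sets $G_t$ fixed for that epoch. At the end of the epoch take the minimum of the counter and $N$, round it up to a multiple of $N/k$, multiply it by $2\lambda$, and add it to a total. At the beginning of stage $k$, round the total up to a multiple of $2\lambda N/k$. The statistic $\tau$ is the number of bits in the completed epochs minus the total.

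The state consists of the unfinished block, the counter and the total. The number of states at stage $k$ is therefore at most
$$2^\lambda\cdot k2^{K-C_1\sqrt K}\cdot O(kM)\le2^{k-C_1\sqrt K+o(\sqrt k)},$$
which gives the required memory bound.

The total is at least the sum of $-\log\rho(v)$ over the blocks of the completed epochs. Thus $E_\mu2^\tau\le1$, and Markov's inequality gives $-\log\pi_\tau\ge\tau$.

**The exponent.** Fix $\nu$ with entropy $h$. Put $f^*=\max(f,h/2)$, and let $\varepsilon_k$ be the average of $f^*-h/2$ over the blocks of stage $k$. We first show that $\varepsilon_k\to0$ almost surely.

Given $\varepsilon>0$, choose $\rho_i$, of order $r$ say, such that the bounded function $g(x)=-\log\rho_i(x_{r+1}\mid x_1\ldots x_r)$ has $E_\nu g\le h+\varepsilon$. Let $a_R(p)$ be the average of $g$ over $R$ consecutive shifts starting at position $p$. The block starting at $p$ satisfies
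$$2f\le a_\lambda(p)+O(1/\lambda)\le\frac1\lambda\sum_{j=0}^{\lambda-1}a_R(p+j)+O(R/\lambda).$$
By convexity and the ergodic theorem, $\limsup2\varepsilon_k\le E_\nu(a_R-h)_+$. The right side tends to $(E_\nu g-h)_+\le\varepsilon$ as $R\to\infty$, which proves the assertion.

Now fix $d$, and let $c_i$ be the vector $c(f^*)$ of epoch $i$. For fixed $k$, the $c_i$ are part of a stationary sequence with $\|c_i\|\le1$. The trace of its matrix spectral measure has mass at most 1, so (2) gives
$$E_\nu\Big(\frac1M\sum_i\langle c_i,\omega_i\rangle\Big)^2\le2NM^{-1/2}.$$
This is summable in $k$, so the average inside the square tends to 0 almost surely. Also $M^{-1}\sum_i\|c_i\|^2\le\varepsilon_k$, and $\|E\Gamma\|$ is bounded in $k$. Hence
$$\frac1M\sum_i\Big(\bar f^*_i-\frac h2+\langle c_i,\Gamma_i\rangle\Big)\to0\quad\text{almost surely.} \tag{3}$$

A path of Lemma 1 for $f^*$ is also admissible for $f$. The terms in (3) are nonnegative, so (3) controls every initial part of a stage as well. The roundings add $o(2^k)$ at stage $k$. Thus the total at time $n$ is at most $(h+O(1/d)+o(1))n$. Since $d$ is arbitrary, $\liminf\tau/n\ge1-h$.

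For the opposite inequality, note that at most $2^{n(h-2\varepsilon)}$ words have $\pi_\tau\le2^{-n(1-h+2\varepsilon)}$. Those among them with $\nu(x)\le2^{-n(h-\varepsilon)}$ have total probability at most $2^{-n\varepsilon}$. The Borel–Cantelli lemma and the Shannon–McMillan–Breiman theorem give $\limsup-\frac1n\log\pi_\tau\le1-h$. Part i) is proved. ∎

## 6 Appendix 2. Proofs

### Proof of Lemma 1

**Step 1. A recursion.** Consider the dyadic blocks of $\{0,\ldots,N-1\}$. A block of level $j$ has length $\ell_j=2^{K-j}$. Given $\gamma\in[0,1]^K$, put $V(\{t\})=f_t$, and for a block $I$ of level $j-1$ with halves $I',I''$ put
$$V(I)=\frac{V(I')+V(I'')}2+\gamma_j\frac{|V(I')-V(I'')|}2. \tag{4}$$
All these values lie in $[0,1]$. Let $V_\gamma(f)$ be the value at the root.

For $T\subset\{1,\ldots,K\}$, let $c_T(f)\ge0$ be the root value of the recursion that takes half the absolute difference at levels $j\in T$ and the average at the other levels. Then $c_\emptyset=\bar f$. The identity $(\frac{x+y}2)^2+(\frac{x-y}2)^2=\frac{x^2+y^2}2$ gives $\sum_{T\ne\emptyset}c_T^2=\operatorname{Var}f$. The right side of (4) is monotone and sublinear in $V(I'),V(I'')$, so induction on the level gives
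$$V_\gamma(f)\le\bar f+\langle c(f),\Gamma\rangle,\qquad c=(c_T)_{T\ne\emptyset},\quad\Gamma=\Big(\prod_{j\in T}\gamma_j\Big)_{T\ne\emptyset}. \tag{5}$$
If $\gamma$ is random and $\gamma'$ is an independent copy, then $\|E\Gamma\|^2=E\prod_j(1+\gamma_j\gamma'_j)-1$.

**Step 2. The random weights.** Let $a=a(d)$ be a large integer, and put
$$b=7a,\qquad g_i=2^{9a+3i},\qquad w_i=2^{-6a-3i}.$$
A *cluster of rank 0* is a *run* of $b$ ones followed by $2^{-1},2^{-2},\ldots,2^{-6a}$. A *cluster of rank $i+1$* consists of two independent clusters of rank $i$ separated by a *filler*. All entries of the filler equal $w_i$, and its length is independent and uniform on the integers in $(g_i,2g_i]$. By induction, a cluster of rank $i$ has $2^i$ runs, length at most $g_i/2$, and sum of entries $O(2^{3a+i})$. The implied constants in this step are absolute.

For words extended by zeros, put $\Pi_s(\alpha,\alpha')=\prod_j(1+\alpha_j\alpha'_{j+s})$. Let $\Theta_i=\sum_{s\in\mathbb Z}E(\Pi_s-1)$ for two independent clusters of rank $i$. We claim that
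$$\Theta_i\le2^{8a}4^i. \tag{6}$$

Let $\alpha,\alpha'$ have rank $i+1$, and let $\beta,\beta'$ be obtained by replacing their middle fillers with zeros. At any shift, a subcluster of $\beta$ overlaps at most one subcluster of $\beta'$. If two pairs overlap, these are the two first subclusters and the two second ones. So $\Pi_s(\beta,\beta')-1$ is the sum of the four corresponding expressions for the pairs, plus the product of the expressions for those two pairs. Given everything except one filler length, the relative shift of the second subclusters is uniform on $g_i$ values. Therefore
$$\sum_sE(\Pi_s(\beta,\beta')-1)\le4\Theta_i+\Theta_i^2/g_i.$$

Restoring the fillers multiplies $\Pi_s$ by at most $e^{r_s}$, where $r_s=\sum_j(\alpha_j\alpha'_{j+s}-\beta_j\beta'_{j+s})$. The bound on the sum of entries gives $r_s=O(2^{-3a-2i})$ and $\sum_sr_s=O(2^{6a+i})$. Consequently
$$\Theta_{i+1}\le(1+O(2^{-3a-2i}))(4\Theta_i+\Theta_i^2/g_i)+O(2^{6a+i}).$$
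The ratio $\Theta_i/(2^{8a}4^i)$ starts at $O(a2^{-a})$. While it is at most 1, it increases by $O(2^{-a-i})$ at step $i$. This proves (6) for large $a$.

Choose $R$ with $\log^2K\le2^R<2\log^2K$, and put $H=\lceil C\sqrt K/2^R\rceil$ and $J=H2^R$. For large $K$ we have $C\sqrt K\le J\le2C\sqrt K$. Take $H$ disjoint intervals of length $\lfloor K/H\rfloor$ in $\{1,\ldots,K\}$. In each of them, independently, place a cluster of rank $R$ at an offset chosen uniformly among the first $\lceil K/(2H)\rceil$ positions. The cluster fits, because its length is polylogarithmic in $K$. All other entries of $\gamma$ are zero. By (6),
$$E\prod_j(1+\gamma_j\gamma_j')\le(1+2H\Theta_R/K)^H\le\exp(2^{8a+3}C^2).$$
This is the bound on $\|E\Gamma\|$, with $A_d=2^{8a+3}$.

**Step 3. The path.** Fix $\gamma$ and $f$. Define $y$ on blocks, starting from the value $V_\gamma(f)$ at the root. Let $I$ have level $j-1$. If $\gamma_j=1$ or $y(I)\ge1$, both halves receive the value $y(I)$. Otherwise put
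$$y(I')=y(I)+\frac{V(I')-V(I'')}2,\qquad y(I'')=y(I)-\frac{V(I')-V(I'')}2.$$
Let $I_0\supset\ldots\supset I_K=\{t\}$ be a branch, and put $\Delta_j=|y(I_j)-y(I_{j-1})|$. Until $y$ reaches 1, the difference $y-V$ increases by at least $\gamma_j\Delta_j$ at step $j$. After that, $y$ is constant. Hence
$$0\le y\le3/2,\qquad y(\{t\})\ge f_t,\qquad\sum_j\gamma_j\Delta_j\le3/2. \tag{7}$$

Let the runs occupy the levels $(j_r,j_r+b]$, $r=1,\ldots,J$. Put $j_{J+1}=K$ and $\eta=1/(Jd)$. We round $y$ to a function $\tilde y=y+o$ whose value on each block is still the average of its values on the halves.

At the root choose $o\in[(J+1)\eta,(J+2)\eta)$ with $\tilde y\in\eta\mathbb Z$. For $r=1,\ldots,J+1$, consider a block $I$ of level $j_{r-1}+b$ (the root if $r=1$). The numbers $y(I')+o(I)$, over its subblocks $I'$ of level $j_r$, have average $\tilde y(I)\in\eta\mathbb Z$. Round each of them up or down to $\eta\mathbb Z$, preserving their sum. Define $\tilde y$ at the intermediate levels by averaging, and keep it constant through the next run.

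Each round changes $o$ by at most $\eta$, so $y\le\tilde y\le5$. By (5) and (7), the path $u_t=\sum_{t'<t}\tilde y(\{t'\})$ satisfies b). Let $G_t$ be the set of all values of $u_t$ as $f$ varies.

**Step 4. The number of values.** We have $|G_N|\le6/\eta$. Fix $t<N$, let $s_j$ be the left end of $I_j$, and put
$$v_r=\tilde y(I_{j_r})\in\eta\mathbb Z,\qquad p_r=u_{s_{j_{r+1}}}-u_{s_{j_r}}-v_r(s_{j_{r+1}}-s_{j_r})\in\eta\ell_{j_{r+1}}\mathbb Z.$$
The value $u_t$ is determined by the pair $(u_{s_{j_1}},v_1)$ and the pairs $(p_r,v_{r+1})$, $r\le J$. The first pair has at most $(11/\eta)^22^{j_1}$ values. If run $r$ is the last in one of the $H$ clusters, we use the trivial bound $(11/\eta)^22^{j_{r+1}-j_r}$ for its pair.

Any other run $r$ is followed by its geometric tail and one filler, with entries $w_{i_r}$ say, and then by run $r+1$. The $k$-th weight between the two runs is at least $2^{-3i_r}\max(2^{-k},2^{-6a})$. For all $r\le J$ put
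$$m_r=1+\Big\lceil\eta^{-1}\sum_{j_r<j\le j_{r+1}}\gamma_j\Delta_j\Big\rceil.$$
The levels of the run contribute nothing to $p_r$. A later level $j$ contributes at most $\Delta_j\ell_j$, and the rounding contributes at most $\eta\ell_{j_r+b}$. Therefore
$$|p_r|\le2^{3i_r}m_r\eta\ell_{j_r+b},\qquad|v_{r+1}-v_r|\le2^{6a+3i_r}m_r\eta.$$
Given $m_r$, the pair thus has at most $9m_r^22^{6i_r-a}2^{j_{r+1}-j_r}$ values. There are $J-H\ge J/2$ such runs.

A cluster of rank $R$ contains $2^{R-1-i}$ fillers with entries $w_i$, so $\sum i_r\le J$. By (7), $\sum m_r\le4Jd$. Hence there are at most $(4ed)^J$ vectors $(m_r)$, and $\prod m_r^2\le(4d)^{2J}$. Multiplying these bounds, we obtain
$$|G_t|\le2^K(11Jd)^{2H+2}\big(4ed\cdot9\cdot16d^2\cdot2^{6-a/2}\big)^J.$$
Choose $a$ so large that the last bracket is at most $1/4$. Since $H\log(11Jd)=o(J)$, we get $|G_t|\le2^{K-J}$ for large $K$. ∎

### Proof of Lemma 2

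We construct a random function $X$ that oscillates slightly on all scales, and take for $S$ the places where it is steep. If $U$ grows slowly, we find many times near which $U$ is close to a multiple of $X$ plus a linear function, on all scales at once. At such times $U$ inherits the randomness of $X$ and cannot be confined to a small set.

**Step 1. The set $S$.** Put $\ell_j=2^{K-j}$ and $\sigma=\varepsilon_1/\sqrt K$, where $\varepsilon_1\le1$ is chosen below. Let $W(x)=\sin^2(\pi x/3)$ on $[0,3]$ and $W=0$ elsewhere. The derivative $W'$ is Lipschitz, and $W\ge3/4$ on $[1,2]$.

Let $\xi_{j,i}$, for $0\le j\le K$ and $i\in\mathbb Z$, be independent with density $p(x)=e^{-|x|}/2$. We say that $\xi_{j,i}$ *starts* at $i\ell_j$. Define
$$X(t)=\sigma\sum_{j,i}\xi_{j,i}\ell_jW(t/\ell_j-i),\qquad Z_j(t)=\sigma\sum_{k\le j}\sum_i\xi_{k,i}W'(t/\ell_k-i).$$
A *window* of level $j$ is an interval $[s,s+2\ell_j)$ with $s\in\ell_j\mathbb Z$. Let $S$ consist of the integers in all windows with $Z_j(s)\ge1$. Its law is invariant under the shift by $2^K$. Both $X(t)$ and $U(t)$ depend only on the variables starting before $t$.

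Call a linear form in the $\xi$'s *small* if the sum of its absolute coefficients is at most an absolute constant times $\sigma$. Since $Ee^{|\xi|/2}=2$, Jensen's inequality shows that a small form exceeds $1/2$ in absolute value with probability at most $2e^{-c_0/\sigma}$. Here $c_0\in(0,1]$ is absolute.

If $t$ lies in the window of level $j$ at $s$, then $Z_j(t)-Z_j(s)$ is small, because level $k$ contributes $O(\sigma\ell_j/\ell_k)$. The sequence $Z_j(t)$ has independent centred increments of variance $O(\sigma^2)$. By Kolmogorov's inequality,
$$P(t\in S)\le P(\max_jZ_j(t)\ge1/2)+4(K+1)e^{-c_0/\sigma}=O(\varepsilon_1^2)+o(1).$$
A suitable $\varepsilon_1$ now gives a). From here on, $C$ denotes constants depending only on $\delta$ and $\varepsilon$.

**Step 2. Smoothed slopes.** Let $\zeta_j=\sum_{j<k\le K}\beta_k\ell_k$, where the $\beta_k$ are auxiliary independent bits equal to 1 with probability $q=15/16$. For a function $F$, put
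$$F_j(s)=E_\zeta F(s+\zeta_j),\qquad F'_j(s)=\frac{F_j(s+\ell_j)-F_j(s)}{\ell_j}.$$
Then $F_{j-1}(s)=(1-q)F_j(s)+qF_j(s+\ell_j)$, and hence
$$F'_{j-1}(s)=\sum_{i=0}^2p_iF'_j(s+i\ell_j),\qquad(p_0,p_1,p_2)=\Big(\frac1{32},\frac12,\frac{15}{32}\Big). \tag{8}$$
The three windows of level $j$ in (8) are contained in the window of level $j-1$ at $s$. We call them its *children*.

The form $X'_j(s)-Z_j(s)$ is small. Indeed, the levels $k\le j$ are bounded as in Step 1, and a level $k>j$ contributes $O(\sigma\ell_k/\ell_j)$. It follows that the difference between the slopes $X'$ of a window and of its child is small, and so is $X'_0(s)$.

Call a window *regular* if the following hold:

- $|X'_j(s)-Z_j(s)|\le1$;
- the slopes $X'$ of its children differ from its own by at most 1;
- $|X_0'(s)|\le1$, in case $j=0$.

A fixed window is irregular with probability $O(e^{-c_0/\sigma})$. Call a regular window *high* if $X'_j(s)\ge2$. All integers of a high window belong to $S$, so $U'_j(s)\ge1$ there.

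Let $\mathcal F$ be the event $U'_0(0)\le1-\delta$. It suffices to prove that $P(\mathcal F)\le e^{-c'\sqrt K}$. The same bound then holds for each of the first $M-1$ windows of level 0, and the sum of their slopes is at most $(U(M2^K)-U(0))/2^K$.

**Step 3. Choosing a time.** Put $\kappa=\delta/8$ and $L=U-\kappa X$. A sequence of digits $i_1,\ldots,i_K\in\{0,1,2\}$ determines nested windows with left ends $s_0=0$ and $s_j=s_{j-1}+i_j\ell_j$. Let $P_0$ be the law of independent digits with the probabilities (8). Define
$$d_j(i)=L'_j(s_{j-1}+i\ell_j)-L'_{j-1}(s_{j-1}),\qquad e_j=\max_i|d_j(i)|.$$
By (8), $\sum_ip_id_j(i)=0$.

Let $\psi(x)=x^2/(1+|x|)$. This function is convex, and $\psi(\lambda x)\le\lambda^2\psi(x)$ for $\lambda\ge1$. Let $H_m$ be the distance from $m$ to the third nonzero digit after position $m$, or $K-m$ if there are fewer than three. Call the digit sequence *good* if every string of consecutive zeros in it is shorter than $\sqrt K$ and
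$$\sum_{m=1}^K8^{H_m}\psi(e_m/\sigma)\le C_*/\sigma, \tag{9}$$
where $C_*$ is a large constant depending on $\delta$.

Fix values of the $\xi$'s in $\mathcal F$. Let $\mathcal E$ be the set of digit sequences that are good or meet an irregular window. We claim that
$$P_0(\mathcal E)\ge e^{-c_0/(2\sigma)}. \tag{10}$$
We may assume that the initial window is regular. Put $T=6\sigma/(c_0\delta)$. Define a law $Q$ by choosing the digit $i$ at step $j$ with probability
$$p_i\Big(1-\frac{d_j(i)}{2(e_j+T)}\Big),$$
until an irregular or high window is reached. We call this moment the stop. After it, $Q$ uses the probabilities $p_i$.

Up to and including the stop we have $X'_j(s_j)\le3$. So the stopped process $Y_j=L'_j(s_j)+3\kappa$ is nonnegative. Also $Y_0\le1-\delta/2$, whereas $Y_j\ge1$ if the stop occurs at a high window. Before the stop, the conditional expected decrease of $Y$ at step $j$ is
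$$\frac{\sum_ip_id_j(i)^2}{2(e_j+T)}\ge\frac T{64}\psi(e_j/T).$$
The relative entropy of this step with respect to $(p_i)$, in nats, is at most its $\chi^2$ divergence, which is at most the expected decrease divided by $2T$. The expected decreases sum to at most 1. Therefore
$$Q(\text{stop at a high window})\le1-\frac\delta2,\qquad \mathrm{KL}(Q\|P_0)\le\frac1{2T},\qquad E_Q\sum_{m\le\text{stop}}\psi(e_m/\sigma)\le\frac C\sigma.$$

Under $Q$, each digit is zero with conditional probability at most $3/64<1/8$. So the conditional expectation of $8^{H_m}$, given the first $m$ digits, is bounded by an absolute constant. For the same reason, a string of at least $\sqrt K$ zeros has probability $o(1)$. Markov's inequality now gives $Q(\mathcal E)\ge\delta/4$ if $C_*$ is large. Finally,
$$Q(\mathcal E)\ln\frac1{P_0(\mathcal E)}\le \mathrm{KL}(Q\|P_0)+\ln2,$$
so $P_0(\mathcal E)\ge e^{-3/(\delta T)}$ for large $K$. This is (10).

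Averaging (10) over the $\xi$'s, we obtain
$$P(\mathcal F)\le e^{c_0/(2\sigma)}\Big(CKe^{-c_0/\sigma}+\max_{i_1,\ldots,i_K}P(i_1\ldots i_K\text{ is good})\Big). \tag{11}$$

**Step 4. Predicting $L$ from the past.** Fix a digit sequence without long strings of zeros. Put $t=s_K$, and let $r_1<\ldots<r_R$ be the positions of its nonzero digits. Consider the lines
$$\Lambda_j(x)=L_j(s_j)+L'_j(s_j)(x-s_j-E\zeta_j),$$
so that $\Lambda_K(t)=L(t)$. Consider also the errors
$$L_j(s_{j-1}+i\ell_j)-\Lambda_{j-1}(s_{j-1}+i\ell_j+E\zeta_j),\qquad i=0,1,2.$$
Their successive differences are $\ell_jd_j(i)$, and the first two have mean zero with weights $1-q$ and $q$. So each is at most $2e_j\ell_j$ in absolute value. It follows that $|\Lambda_j-\Lambda_{j-1}|\le6e_j\ell_j$ on the window of level $j-1$.

Put $x_k=s_{r_k-1}+E\zeta_{r_k}$ and $O_k=L_{r_k}(s_{r_k-1})$. Since the digit in position $r_k$ is nonzero, $O_k$ depends only on the variables starting before $s_{r_k}$. For $k\ge2$, let $P_k$ be the value at $t$ of the line through $(x_{k-1},O_{k-1})$ and $(x_k,O_k)$.

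These two points and $(t,L(t))$ are all within $6\sum_{m\ge r_{k-1}}e_m\ell_m$ of the line $\Lambda_{r_{k-1}-1}$. Moreover, $x_k-x_{k-1}\ge\ell_{r_{k-1}}/16$ and $|t-x_{k-1}|\le4\ell_{r_{k-1}}$. Hence
$$|L(t)-P_k|\le C\sum_{m\ge r_{k-1}}e_m\ell_m. \tag{12}$$

**Step 5. The value $U(t)$ is spread out.** For $3\le k\le R-2$, let $\eta_k$ be the variable $\xi_{j,i}$ with $j=r_{k+1}+1$ and $t/\ell_j-i\in[1,2)$. It starts after $t-\ell_{r_{k+1}}\ge s_{r_k}$. Its coefficient $a_k$ in $\kappa X(t)$ is at least $\sigma\ell_{r_{k+1}}/C$.

Condition on all the other variables. Then $P_2$ is a constant, and $b_k=(P_k-P_{k-1})/a_k$ is a function of $\eta_3,\ldots,\eta_{k-1}$. We have
$$U(t)=\mathrm{const}+\sum_{k=3}^{R-2}a_k(\eta_k+b_k)+\big(L(t)-P_{R-2}\big). \tag{13}$$

Write $r=r_{k+1}$. By (12), $|b_k|\le C\sum_{m\ge r_{k-2}}2^{r-m}e_m/\sigma$. Jensen's inequality with the weights $2^{-|m-r|}/3$ gives
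$$\psi(b_k)\le C\sum_{m\ge r_{k-2}}2^{-|m-r|}16^{(r-m)_+}\psi(e_m/\sigma).$$
If $r_{k-2}\le m$, then $r_{k+1}\le m+H_m$. So, after summation over $k$, the coefficient of $\psi(e_m/\sigma)$ is at most $C8^{H_m}$.

On the event $\mathcal G$ that our sequence is good, (9) therefore gives $\sum_k\psi(b_k)\le C/\sigma$, and also $e_m\le C$ for all $m$. Both $r_4$ and $K-r_{R-3}$ are at most $4\sqrt K+4$. Consequently $a_3\ge\sigma2^{K-4\sqrt K}/C$, and on $\mathcal G$ the last term in (13) is at most $C2^{4\sqrt K}$ in absolute value.

Let $\Phi=\prod_kp(\eta_k+b_k)/p(\eta_k)$. Under the measure with density $\Phi$, the variables $\eta_k+b_k$ are independent with density $p$. The sum in (13) then has density at most $1/(2a_3)$. Since $U(t)$ has at most $2^{K-D\sqrt K}$ values,
$$E(\Phi1_{\mathcal G})\le C\sigma^{-1}2^{(8-D)\sqrt K}.$$

On the other hand,
$$\int\frac{p(x)^2}{p(x+b)}\,dx=\frac{2e^{|b|}+e^{-2|b|}}3\le e^{C\psi(b)}.$$
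So $\Phi^{-1}\exp(-C\sum_k\psi(b_k))$ has expectation at most 1, and $E(\Phi^{-1}1_{\mathcal G})\le e^{C/\sigma}$. By the Cauchy–Schwarz inequality,
$$P(\mathcal G)^2\le2^{(C-D)\sqrt K},$$
where $C$ does not depend on $D$. For large $D$, (11) gives $P(\mathcal F)\le e^{-c'\sqrt K}$. ∎

### Proof of part ii) of Theorem 1

Consider the statistic for a large length $n$ with $m(n)\le\log n$. Let $N_p$ be the number of words of length $p$ that lead to the current state $q_p$. The sequence $N_p$ is nondecreasing, each $N_p$ has at most $2^{m(n)}$ values, and $\pi_\tau\ge N_n2^{-n}$.

Put $B=\lceil\log^2n\rceil$. Given a position and a state, call a word of length $B$ *rare* if fewer than $2^Bn^{-4}$ words of that length lead from there to the same state as it does. The fraction of rare words is at most $n^{-3}$, and there are at most $n^2$ pairs of a position and a state. So some word $z$ is never rare. Reading $z$ always increases $\log N_p$ by at least $B-4\log n$.

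We construct stationary processes $x^{(k)}$, starting from $x^{(0)}\equiv0$. At step $k$ take $\delta=\varepsilon=2^{-k}$ in Lemma 2, and put $K=\lfloor\log(n/(B\log n))\rfloor$. Since $\log n-K=O(\log\log n)$, condition (1) allows us to choose an arbitrarily large $n=n_k$ with $m(n)\le K-D\sqrt K$. We also require $B\ge n_{k-1}$.

Divide the positions into consecutive cells of length $B$, numbered by the integers, and shift this numbered partition by a phase uniform modulo $n^2B$. The phase, $S$ and $x^{(k-1)}$ are independent. To obtain $x^{(k)}$, write $z$ over $x^{(k-1)}$ in each cell $t$ with $(t\bmod n^2)\in S$.

With probability at least $1-1/n$, the first $n$ positions lie within one period. Condition on such a phase and on $x^{(k-1)}$, and number the cells of that period from 0. The sample contains $M2^K$ consecutive cells beginning at a multiple of $2^K$, where $n/(B2^K)-3\le M\le2\log n$.

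Let $U(t)$ be the value of $\log N_p/(B-4\log n)$ just before cell $t$. It satisfies the assumptions of Lemma 2, up to a shift by a multiple of $2^K$. If $n_k$ is large enough, it follows that $\log N_n\ge(1-2\delta)n$ with probability at least $1-2^{-k}$. Thus
$$P\Big(-\frac1{n_k}\log\pi_\tau\big(x^{(k)}_1\ldots x^{(k)}_{n_k}\big)>2^{1-k}\Big)\le2^{-k}. \tag{14}$$

Step $k$ changes a given position with probability at most $2^{-k}$. So $x^{(k)}$ converges almost surely, coordinate by coordinate, to a stationary process $x$. The first $n_{k-1}$ positions meet at most two cells of step $k$, so that step changes one of them with probability at most $2^{1-k}$. By the Borel–Cantelli lemma, $x$ almost surely agrees with $x^{(k)}$ on the first $n_k$ positions for all large $k$. Together with (14), this gives
$$-\frac1{n_k}\log\pi_\tau(x_1\ldots x_{n_k})\to0\quad\text{almost surely.} \tag{15}$$

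Each $x^{(k)}$ has a fixed period and hence entropy zero. The entropy of $x$ is therefore at most the binary entropy of $P(x_1\ne x_1^{(k)})\le2^{-k}$ for every $k$, so it is zero. The entropy of a stationary process is the average of the entropies of its ergodic components [12]. Thus almost every ergodic component of $x$ has entropy zero and satisfies (15). Any such component can be taken as $\nu$. The theorem is proved. ∎
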